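\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\biboptions{authoryear,round}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\cS}{\mathcal S}
\newcommand{\cM}{\mathcal M}
\newcommand{\cD}{\mathcal D}
\newcommand{\cP}{\mathcal P}
\newcommand{\bX}{\mathbf X}
\newcommand{\bmu}{\boldsymbol\mu}
\newcommand{\R}{\mathbb R}

\begin{document}
\begin{frontmatter}
\title{The Exact Price of Not Knowing the Severity of Type II Errors in Multiple Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A multiple testing procedure that is optimal for one severity function of type II errors can be poor for another. We show that the cost of serving a whole class $\cS$ of severity functions at once is an explicit number $\nu=\nu(\cS)$. Suppose that $\nu$ is finite, and fix a prior under which the severities are integrable. Then, under arbitrary dependence, there is one randomized procedure with finite-sample false discovery rate at most $\nu\alpha$ whose expected weighted type II error is no larger than that of any level $\alpha$ procedure, for every severity in $\cS$. The same holds for the familywise error rate. When false discoveries are counted in prior expectation, a single ranking does this at all levels. No smaller constant works for all priors and levels, even with independent normal statistics. We compute $\nu$ for several classes. It is $1+\frac14\log B$ for severities growing between linearly and quadratically over a $B$-fold range of effects. For effects in $\R^d$ it is $d$ for the class of seminorms or of their squares, and $\sum_{l\le d}(\sqrt l-\sqrt{l-1})^2$ for the class of symmetric norms.
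\end{abstract}

\begin{keyword}
False discovery rate \sep Generalized local fdr \sep Oracle procedure \sep Severity function \sep Simultaneous optimality
\end{keyword}
\end{frontmatter}

\section{Introduction}

To call a multiple testing procedure optimal, one must first say what a missed discovery costs. Once this is settled, the best procedure is known for many error rates \citep{Sp72,St07,SC07,SC09,HR21,RHPA22}. In practice it is seldom settled. A list of genes is read by many investigators. One regards the loss from a missed effect as linear in its size, as in \citet{Du65}, and another as quadratic. If effects are measured in several tissues, one cares about the total effect, another about the largest, and a third about a particular contrast. We ask whether one list can serve them all.

The role of this cost was made explicit by \citet{HSZ15}, whose approach we now outline. Consider testing $H_i:\mu_i=0$, $i=1,\ldots,m$, from data $\bX$, under a given joint distribution of $\bmu=(\mu_1,\ldots,\mu_m)$ and $\bX$. A severity function $s\ge0$, with $s(0)=0$, gives the cost $s(\mu_i)$ of missing the $i$th effect. For a procedure $\delta$ with rejection set $R$, let
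\[
V(\delta)=E\sum_{i\in R}I(\mu_i=0),\quad
Y_s(\delta)=E\sum_{i\in R}s(\mu_i),\quad
B_s(\delta)=E\sum_{i\notin R}s(\mu_i).
\]
We call $Y_s$ the yield and $B_s$ the weighted type II error. Their sum does not depend on $\delta$. With $m_0$ the expected number of true nulls, the weighted marginal error rates of He, Sarkar and Zhao are
\begin{equation}\label{eq:rates}
\mathrm{mFDR}^*_s=\frac{V}{V+Y_s},\qquad
\mathrm{mFNR}^*_s=\frac{B_s}{B_s+m_0-V}.
\end{equation}
They proved, under arbitrary dependence, that the second rate is minimized subject to a bound on the first by rejecting for small values of the generalized local fdr
\[
\mathrm{Glfdr}_i=\frac{P(\mu_i=0\mid\bX)}{P(\mu_i=0\mid\bX)+E[s(\mu_i)\mid\bX]}.
\]
They left open how sensitive this oracle is to the choice of $s$.

Two cases are easy. For independent and identically distributed one-sided tests with monotone likelihood ratio, the oracle ranking does not depend on $s$. For $n$ candidate severities, the union of the $n$ oracles serves all of them, at $n$ times the error budget. The classes of interest are infinite, however, and choosing one representative severity can be very costly (Remark~\ref{rem:guess}).

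We solve the problem for an arbitrary class $\cS$. Let $\cM$ be the set of possible non-null effects, and let $\cS$ be closed under multiplication by positive constants. Define the \emph{price} of $\cS$ by
\begin{equation}\label{eq:price}
\nu(\cS)=\sup_{n\ge1}\ \sup_{s_1,\ldots,s_n\in\cS}\ \sum_{j=1}^n\ \sup_{\mu\in\cM}\frac{s_j(\mu)}{s_1(\mu)+\cdots+s_n(\mu)},
\end{equation}
with $0/0=0$. This number does not involve $m$, the likelihood, the prior or the dependence. Our main result is that, when $\nu$ is finite, multiplying the error level by $\nu$ makes the choice of severity unnecessary. For each prior, one randomized procedure of level $\nu\alpha$ is at least as good as every procedure of level $\alpha$, for every $s\in\cS$, with no remainder term. The level may refer to frequentist control of the false discovery rate (FDR), the familywise error rate (FWER) or the expected number of false discoveries. In the marginal setting of \eqref{eq:rates}, one ranking works at all levels. The factor $\nu$ is the smallest that is valid for all priors and levels.

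The price is often small. It is below 2 for all severities between linear and quadratic over a fifty-fold range of effects. It is also below 2 for all symmetric norms of an effect with at most fifty components.

Section~\ref{sec:optimal} constructs the procedure and the ranking, and proves that $\nu$ cannot be lowered. Section~\ref{sec:classes} computes $\nu$ for five classes. Section~\ref{sec:iid} treats independent tests. There the Benjamini--Hochberg method can be used, and for normal data we bound the power lost when the level is not raised at all. Section~\ref{sec:concluding} discusses related work and the scope of the results.

\section{Optimal Rules for a Class of Severities}\label{sec:optimal}

Throughout, $\mu_i\in\{0\}\cup\cM$ for a Borel set $\cM\subset\R^d\setminus\{0\}$, and $\bX$ takes values in any measurable space. Expectations without a subscript refer to a fixed joint law of $(\bmu,\bX)$, called the \emph{working model}. Procedures may be randomized. The class $\cS$ contains a nonzero function, and its members are measurable with $Es(\mu_i)<\infty$ for all $i$. Thus $\nu=\nu(\cS)\ge1$. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, $\bar\Phi=1-\Phi$ and $z_u=\bar\Phi^{-1}(u)$.

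We will use \eqref{eq:price} in the following form. For $s_1,\ldots,s_n\in\cS$ with sum $S$, there are constants $c_j\ge0$ such that
\begin{equation}\label{eq:c}
s_j\le c_jS\quad\text{for all }j,\qquad \sum_jc_j\le\nu.
\end{equation}

\subsection{A single procedure}

Let $N=\{i:\mu_i=0\}$, and let $\ell_N(R)$ be one of
\begin{equation}\label{eq:losses}
\frac{|R\cap N|}{\max(|R|,1)},\qquad I(R\cap N\ne\emptyset),\qquad |R\cap N|.
\end{equation}
Let $\cP$ be any collection of joint laws of $(\bmu,\bX)$. Denote by $\cD(\alpha)$ the set of procedures with $E_P\,\ell_N(R)\le\alpha$ for every $P\in\cP$. If $\cP$ consists of the laws with $\bmu$ fixed, this is the usual frequentist control of the FDR, the FWER or the expected number of false discoveries. The collection may also range over unknown dependence structures, and it need not contain the working model.

\begin{theorem}\label{thm:main}
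Suppose that $\nu<\infty$. For each loss in \eqref{eq:losses}, each $\cP$, each working model and each $\alpha>0$, there is a procedure $\delta^*\in\cD(\nu\alpha)$ such that
\[
B_s(\delta^*)\le B_s(\delta)\qquad\text{for all }s\in\cS\text{ and all }\delta\in\cD(\alpha).
\]
\end{theorem}

The proof uses the following lemma, which forms a union of rejection sets with fractional multiplicities.

\begin{lemma}\label{lem:merge}
Let $R_1,\ldots,R_n\subset\{1,\ldots,m\}$ and $c_1,\ldots,c_n\ge0$, and put $x_i=\min\{1,\sum_jc_jI(i\in R_j)\}$. For each loss in \eqref{eq:losses} there is a random set $R$ with $P(i\in R)=x_i$ for all $i$ and
\[
E\,\ell_N(R)\le\sum_jc_j\,\ell_N(R_j)\qquad\text{for every }N\subset\{1,\ldots,m\}.
\]
\end{lemma}

\noindent\textbf{Proof.} Let $U$ be uniform on $[0,1)$. For the last two losses take $R=\{i:U<x_i\}$. The expected losses are $\max_{i\in N}x_i$ and $\sum_{i\in N}x_i$, and both satisfy the bound.

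For the first loss, discard the empty sets and order the others so that $|R_1|\ge|R_2|\ge\cdots$. Place consecutive half-open intervals $J_1,J_2,\ldots$ of lengths $c_1,c_2,\ldots$ on the line, starting at 0. Put $r(t)=|R_j|$ for $t\in J_j$, and let $A_i$ be the union of those $J_j$ for which $i\in R_j$. Enlarge $A_i\cap[0,1)$ to a subset $A_i'$ of $[0,1)$ of length $x_i$, by adding the leftmost available points. The added part is no longer than $A_i\cap[1,\infty)$. In particular, nothing is added unless the intervals cover $[0,1)$.

Let $R=\{i:U\in A_i'\}$. If $U\in J_j$, then $R\supset R_j$, so $|R|\ge r(U)$. Since $1/r$ is non-decreasing,
\[
E\,\frac{I(i\in R)}{\max(|R|,1)}\le\int_{A_i'}\frac{dt}{r(t)}\le\int_{A_i}\frac{dt}{r(t)}
=\sum_jc_j\frac{I(i\in R_j)}{|R_j|}.
\]
Summing over $i\in N$ completes the proof. \qed

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:main}.} We first establish compactness. Let $Q$ be the law of $\bX$ in the working model. Represent a procedure by the functions $p_A(x)=P(R=A\mid\bX=x)$, $A\subset\{1,\ldots,m\}$, regarded as elements of $L^2(Q)$. The image of $\cD(\nu\alpha)$ is bounded and convex.

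It is also closed. Given a sequence that converges in norm, pass to a subsequence $p^{(k)}$ that converges $Q$-almost everywhere. For $A\neq\emptyset$ define $p_A=\liminf_kp_A^{(k)}$ at every $x$, and give the remaining probability to $\emptyset$. This procedure represents the limit. Since $\ell_N\ge0$ and $\ell_N(\emptyset)=0$, Fatou's lemma, applied under each $P\in\cP$, shows that it belongs to $\cD(\nu\alpha)$. Hence the image is weakly compact. Each $Y_s$ is weakly continuous on it, being an integral of the uniformly bounded $p_A$ against integrable functions.

By compactness, it suffices to satisfy finitely many requirements
\[
Y_{s_j}(\delta^*)\ge Y_{s_j}(\delta^j),\qquad s_j\in\cS,\quad\delta^j\in\cD(\alpha),\quad j=1,\ldots,n.
\]
Suppose that this is impossible. The compact convex set of vectors $(Y_{s_j}(\delta))_j$, $\delta\in\cD(\nu\alpha)$, can then be strictly separated from the orthant above $(Y_{s_j}(\delta^j))_j$. The separating weights are nonnegative. Drop the indices of weight zero and absorb the other weights into the $s_j$. With $S=\sum_js_j$, we obtain
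\begin{equation}\label{eq:sep}
Y_S(\delta)<\sum_jY_{s_j}(\delta^j)\qquad\text{for all }\delta\in\cD(\nu\alpha).
\end{equation}

Now run $\delta^1,\ldots,\delta^n$, and combine their rejection sets $R_j$ by Lemma~\ref{lem:merge} with the constants in \eqref{eq:c}. The resulting procedure $\delta$ has error rate at most $\sum_jc_j\alpha\le\nu\alpha$ under every $P\in\cP$. Moreover, for every $i$,
\[
\sum_js_j(\mu_i)I(i\in R_j)\le S(\mu_i)\min\Big\{1,\sum_jc_jI(i\in R_j)\Big\}.
\]
The minimum is the conditional probability that $\delta$ rejects $H_i$. Summing over $i$ and taking expectations gives $\sum_jY_{s_j}(\delta^j)\le Y_S(\delta)$, which contradicts \eqref{eq:sep}. \qed

\begin{remark}
The working model is used only to measure power. The error guarantee for $\delta^*$ holds over $\cP$ even if the prior is wrong. The competitors include every valid procedure, in particular those that know both the prior and the severity.
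\end{remark}

\subsection{A single ranking}

In \eqref{eq:rates} the error constraint itself depends on $s$, so different investigators will want lists of different lengths. We now show that all these lists can be cut from one ranking.

\begin{theorem}\label{thm:rank}
Suppose that $\nu<\infty$. For each working model there are scores $\tau_1,\ldots,\tau_m\in[0,\infty]$, depending on $\bX$ and an independent uniform variable, with the following property. For every $v\ge0$, the procedure $\delta_v$ that rejects $\{i:\tau_i\le v\}$ satisfies $V(\delta_v)\le\nu v$ and
\[
B_s(\delta_v)\le B_s(\delta)\qquad\text{for all }s\in\cS\text{ and all }\delta\text{ with }V(\delta)\le v.
\]
\end{theorem}

We need one more lemma. For a measure $z$ on $\cM$, write $z(s)=\int s\,dz$.

\begin{lemma}\label{lem:dual}
Suppose that $\nu<\infty$, and let $z_1,\ldots,z_k$ be measures on $\cM$ that integrate every $s\in\cS$. There are $y_e\ge0$ with $\sum_ey_e=\nu$ such that $\sum_ey_ez_e(s)\ge\max_ez_e(s)$ for all $s\in\cS$.
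\end{lemma}

\noindent\textbf{Proof.} Otherwise, compactness of the simplex and separation give $s_1,\ldots,s_n\in\cS$, with sum $S$, such that $\nu\max_ez_e(S)<\sum_j\max_ez_e(s_j)$. This contradicts \eqref{eq:c}. \qed

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:rank}.} Let $\Omega$ be the set of pairs $(i,x)$, with the product of counting measure and $Q$. Identify a procedure with its rejection probability $\delta:\Omega\to[0,1]$. Then $V(\delta)=\int w_0\delta$ and $Y_s(\delta)=\int w_s\delta$, where
\[
w_0(i,x)=P(\mu_i=0\mid\bX=x),\qquad w_s(i,x)=E[s(\mu_i)\mid\bX=x].
\]

\emph{Step 1: finitely many cells.} Fix a finite partition of $\Omega$, and consider procedures that are constant on its cells. A cell $e$ has cost $v_e=\int_ew_0$. Reject all cells of cost zero from the start, and let $Y_s^0$ be their yield. For the other cells, the yield per unit cost is $v_e^{-1}\int_ew_s=z_e(s)$ for a measure $z_e$ on $\cM$.

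We spend on these cells in continuous time. Call $e$ active while less than $v_e$ has been spent on it. Apply Lemma~\ref{lem:dual} to the active cells, and spend at rates $y_e$ until one of them is exhausted. Then apply the lemma to the cells still active, and continue. There are finitely many phases. Let $y_e(t)$ be the rate at time $t$, and let $\delta_v$ equal $v_e^{-1}\int_0^vy_e(t)\,dt$ on $e$. Then $\delta_v$ is non-decreasing in $v$, and $V(\delta_v)\le\nu v$.

Fix $s$ and $v$, and write $r_e=z_e(s)$. Let $\lambda_t$ be the largest $r_e$ among cells active at time $t$, and put $\lambda=\lambda_v$. If no cell is active at time $v$, or if $\lambda=0$, then $\delta_v$ collects all the yield. Otherwise, for $t\le v$ we have $\lambda_t\ge\lambda>0$, and so
\begin{equation}\label{eq:trunc}
\sum_ey_e(t)\min(r_e,\lambda)\ge\frac{\lambda}{\lambda_t}\sum_ey_e(t)r_e\ge\lambda.
\end{equation}
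Every cell with $r_e>\lambda$ is exhausted by time $v$. Hence any $\delta$ that is constant on cells and has $V(\delta)\le v$ satisfies
\begin{align*}
Y_s(\delta)-Y_s^0&\le\lambda v+\sum_ev_e(r_e-\lambda)_+
=\int_0^v\Big\{\lambda+\sum_ey_e(t)(r_e-\lambda)_+\Big\}dt\\
&\le\int_0^v\sum_ey_e(t)r_e\,dt=Y_s(\delta_v)-Y_s^0,
\end{align*}
where the second inequality is \eqref{eq:trunc}.

\emph{Step 2: the general case.} Let $Y_s^*(v)=\sup\{Y_s(\delta):V(\delta)\le v\}$. Consider families $(\delta_v)$, indexed by the positive rationals, that are non-decreasing and satisfy $V(\delta_v)\le\nu v$. They form a compact set in the product of the weak topologies of $L^2(\Omega)$.

Given finitely many severities and $\varepsilon>0$, choose a finite partition for which $w_0$ and the corresponding $w_s$ are within $\varepsilon$ in $L^1$ of their cell averages. Averaging a procedure over the cells then changes $V$ and these $Y_s$ by at most $\varepsilon$. Multiplying the average by $v/(v+\varepsilon)$ restores the constraint $V\le v$. Thus Step 1 provides a family with
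\[
Y_s(\delta_v)\ge\frac{v}{v+\varepsilon}\,\{Y_s^*(v)-\varepsilon\}_+
\]
for these severities and all rational $v>0$. These conditions are closed. By the finite intersection property, some family has $Y_s(\delta_v)\ge Y_s^*(v)$ for all $s\in\cS$ and all rational $v>0$.

Choose versions that are monotone everywhere, and redefine $\delta_v$, for real $v\ge0$, as the limit from the right along the rationals. The bounds on $V$ and $Y_s$ persist by dominated convergence. Finally, set $\tau_i=\inf\{v:\delta_v(i,\bX)\ge U\}$ with $U$ uniform on $(0,1)$. \qed

\begin{corollary}
Let $s\in\cS$, and let $\delta$ be any procedure with $\mathrm{mFDR}_s^*(\delta)\le\alpha<1$, such as the Glfdr oracle for $s$. With $v=V(\delta)$, the list $\delta_v$ of Theorem~\ref{thm:rank} has $B_s(\delta_v)\le B_s(\delta)$ and
\[
\mathrm{mFDR}^*_s(\delta_v)\le\frac{\nu\alpha}{1-\alpha+\nu\alpha},\qquad
\mathrm{mFNR}^*_s(\delta_v)\le\frac{m_0-v}{m_0-\nu v}\,\mathrm{mFNR}^*_s(\delta),
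\]
the last bound provided that $\nu v<m_0$.
\end{corollary}

\noindent\textbf{Proof.} Substitute the bounds of Theorem~\ref{thm:rank} in \eqref{eq:rates}. \qed

\begin{remark}
Step 1 is a finite algorithm. It can be run on an observed data set, with the hypotheses as cells and the posterior null probabilities as costs. The guarantee then refers to posterior expectations. With unit costs instead, it gives for every $r$ a list of expected length at most $\nu r$ that is as good, for every $s\in\cS$, as the best list of length $r$.
\end{remark}

\subsection{The price cannot be lowered}

For $0<c\le\nu<\infty$, use $\delta^*$ with probability $c/\nu$ and otherwise reject nothing. This has level $c\alpha$ and secures the fraction $c/\nu$ of the optimal level $\alpha$ yield for every $s\in\cS$. The next result shows that this whole trade-off is sharp.

\begin{theorem}\label{thm:lower}
Let $0<c<c'<\nu(\cS)\le\infty$. Let the $X_i$ be independent $N(\mu_i,I_d)$ given $\bmu$, and let $\cP$ consist of all laws with $\bmu$ fixed. There is an $m$ such that, for every sufficiently small $\alpha$, some prior has the following property. If $\delta\in\cD(c\alpha)$ for one of the losses \eqref{eq:losses}, or if $V(\delta)\le c\alpha$, then
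\[
Y_s(\delta)<(c/c')\,Y_s(\delta')
\]
for some $s\in\cS$ and some $\delta'$ that has $V(\delta')\le\alpha$ and belongs to $\cD(\alpha)$ for all three losses.
\end{theorem}

\noindent\textbf{Proof.} Choose $s_1,\ldots,s_m\in\cS$ with sum $S$, points $a_j\in\cM$ with $s_j(a_j)>0$, and $\varepsilon>0$, such that
\[
\sigma:=\sum_j\frac{s_j(a_j)}{S(a_j)}\qquad\text{satisfies}\qquad(1-\varepsilon)\sigma>c'.
\]
Write $z=z_\alpha$, $T_j=\langle X_j,a_j\rangle/\|a_j\|$ and $\beta_j=\bar\Phi(z-\|a_j\|)$. Let $P_0$ be the law with $\bmu=0$, and $P_j$ the law whose only nonzero effect is $\mu_j=a_j$. The prior gives probability $1-\varepsilon$ to $P_0$ and $\eta/\{S(a_j)\beta_j\}$ to $P_j$, where $\eta$ makes the total one.

The procedure $\delta^j$ that rejects $H_j$ when $T_j>z$, and rejects nothing else, meets all the constraints on $\delta'$. Also,
\begin{equation}\label{eq:oracles}
\sum_jY_{s_j}(\delta^j)=\eta\sigma.
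\end{equation}

Each of the assumptions on $\delta$ implies $P_0(R\ne\emptyset)\le c\alpha/(1-\varepsilon)$. Let $L_j=dP_j/dP_0$, and let $\lambda_j=\varphi(z-\|a_j\|)/\varphi(z)$ be its value at $T_j=z$. Then $\lambda_j\alpha\le\beta_j$, and Mills' ratio gives $\lambda_j\alpha/\beta_j\to1$ as $\alpha\to0$. Therefore
\[
E_0(L_j-\lambda_j)_+=\beta_j-\lambda_j\alpha=o(\beta_j),\qquad
\frac{\min(L_j,\lambda_j)}{\beta_j}\le\frac{I(T_j>0.9z)+e^{-0.1\|a_j\|z}}{\alpha}.
\]
Let $W=\#\{j:T_j>0.9z\}$. We have $W\le1+W(W-1)$ and $E_0W(W-1)\le m^2\bar\Phi(0.9z)^2=o(\alpha)$. It follows that, uniformly in $\delta$,
\[
\frac{Y_S(\delta)}{\eta}\le\sum_j\frac{E_0[L_jI(R\ne\emptyset)]}{\beta_j}
\le\frac{E_0[W I(R\neq\emptyset)]}{\alpha}+o(1)\le\frac{c}{1-\varepsilon}+o(1).
\]
For small $\alpha$ this is less than $\sigma c/c'$. By \eqref{eq:oracles}, some pair $(s_j,\delta^j)$ has the required property. \qed

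\begin{remark}\label{rem:label}
The prior above is not exchangeable, but Theorem~\ref{thm:rank} is also sharp for independent and identically distributed pairs $(\mu_i,X_i)$ with a general likelihood. Let $X_i$ be uniform on $[0,1]$ under the null. Divide $[0,1]$ into equal intervals, one for each distinct point $a$ among the $a_j$, and let $X_i$ be uniform on the interval of $a$ when $\mu_i=a$. Give $a$ prior mass proportional to $1/S(a)$. Then $Y_S=\eta V$ for all procedures, for a constant $\eta>0$. Spending a small budget $v$ on the interval of $a_j$ gives $Y_{s_j}=\eta v\,s_j(a_j)/S(a_j)$. Matching all these yields requires $V\ge\sigma v$.
\end{remark}

\section{The Price of Specific Severity Classes}\label{sec:classes}

Here $\|\cdot\|$ is the Euclidean norm. A norm is called symmetric if it is invariant under permutations and sign changes of the coordinates. Examples are the $\ell_r$ norms and the sum of the $k$ largest absolute coordinates.

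\begin{theorem}\label{thm:values}
Let $\cM=\R^d\setminus\{0\}$, except in (b).
\begin{enumerate}
\item[(a)] Let $K>1$. The severities $g(\|\mu\|)$ with $g$ non-decreasing and $\sup g\le K\inf g$ on $(0,\infty)$ have price $K\log K/(K-1)$.
\item[(b)] Let $\cM=\{a\le\|\mu\|\le Ba\}$, with $a>0$ and $B>1$, and let $p<q$. The severities $g(\|\mu\|)$ with $g>0$, $g(x)/x^p$ non-decreasing and $g(x)/x^q$ non-increasing have price $1+\frac14(q-p)\log B$.
\item[(c)] The symmetric norms have price $\sum_{l=1}^d(\sqrt l-\sqrt{l-1})^2\le1+\frac14\log d$.
\item[(d)] For fixed $0<p\le2$, the $p$th powers of seminorms have price $d$. So do the nonnegative quadratic forms.
\item[(e)] For $d=1$, the nonnegative polynomials of degree at most $2k$ that vanish at 0 have price $k$.
\end{enumerate}
\end{theorem}

Two observations on \eqref{eq:price} will be used. The price is the supremum of the prices obtained by restricting $\cM$ to finite subsets. Also, splitting one $s_j$ into several summands cannot decrease the sum in \eqref{eq:price}. Parts (b) and (c) rest on the following lemma.

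\begin{lemma}\label{lem:chain}
Let $0<x_1<\cdots<x_r$ and $p<q$. The positive functions $g$ on these points with $g(x)/x^p$ non-decreasing and $g(x)/x^q$ non-increasing have price
\[
1+\sum_{l=1}^{r-1}t_l,\qquad t_l=\tanh\Big(\frac{q-p}{4}\log\frac{x_{l+1}}{x_l}\Big).
\]
It is attained by multiples of $g_j(x)=\min\{(x/x_j)^p,(x/x_j)^q\}$, $j=1,\ldots,r$.
\end{lemma}

\noindent\textbf{Proof.} Put $\rho_l=(x_{l+1}/x_l)^{(q-p)/2}$, so that $t_l=(\rho_l-1)/(\rho_l+1)$. Given members $s_j$ of the class with sum $S$, let $\omega_{lj}=s_j(x_l)/S(x_l)$. Then
\[
\sum_j\max_l\omega_{lj}\le1+\sum_{l<r}\sum_j(\omega_{l+1,j}-\omega_{lj})_+.
\]
Fix $l$, write $\rho=\rho_l$, and draw $j$ with probability $\omega_{lj}$. The variable $\xi=\omega_{l+1,j}/\omega_{lj}$ has mean one and lies in an interval of the form $[A,A\rho^2]$. The inner sum is $E(\xi-1)_+$. By convexity it is at most
\[
\frac{(A\rho^2-1)(1-A)}{A(\rho^2-1)}=\frac{\rho^2+1-A\rho^2-A^{-1}}{\rho^2-1}\le\frac{(\rho-1)^2}{\rho^2-1}=t_l.
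\]
This proves the upper bound.

For equality, set $t_0=t_r=1$, $b_j=(t_{j-1}+t_j)/2$ and $s_j=b_jx_j^{(p+q)/2}g_j$. Then $s_j(x_l)=x_l^{(p+q)/2}b_jk_{jl}$, where $k_{jl}=\exp\{-\frac{q-p}2|\log(x_l/x_j)|\}$. Let $h_l=t_{l-1}/2+\sum_{j<l}b_jk_{jl}$. We have $h_1=1/2$ and
\[
h_{l+1}=t_l/2+(h_l+t_l/2)/\rho_l,
\]
so $h_l=1/2$ for all $l$. In the same way, $t_l/2+\sum_{j>l}b_jk_{jl}=1/2$. Hence $\sum_jb_jk_{jl}=1$ for all $l$, and $\sum_js_j(x_j)/S(x_j)=\sum_jb_j=1+\sum_{l=1}^{r-1}t_l$. \qed

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:values}.} (a) Restrict $\|\mu\|$ to a grid $x_1<\cdots<x_r$, and let $e_l(x)=1+(K-1)I(x\ge x_l)$. On the grid, each $g$ in the class is the nonnegative combination
\[
g=\frac{Kg(x_1)-g(x_r)}{K(K-1)}\,e_1+\sum_{l\ge2}\frac{g(x_l)-g(x_{l-1})}{K-1}\,e_l.
\]
So we may take $s_l=b_le_l$ with $b_l\ge0$ and $\sum_lb_l=1$. Then $S$ is non-decreasing with values in $[1,K]$, and $s_l/S$ is largest at $x_l$. The sum in \eqref{eq:price} equals
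\[
\sum_l\frac{Kb_l}{1+(K-1)(b_1+\cdots+b_l)}\le\int_0^1\frac{K\,dt}{1+(K-1)t}=\frac{K\log K}{K-1}.
\]
The bound is approached by taking $b_l=1/r$ and $r\to\infty$.

(b) Apply Lemma~\ref{lem:chain} to grids in $[a,Ba]$. The inequality $\tanh x\le x$ for $x\ge0$ gives the upper bound, and fine grids give equality in the limit.

(c) Use Lemma~\ref{lem:chain} with $p=0$, $q=1$ and $x_l=l$, so that $t_l=(\sqrt{l+1}-\sqrt l)^2$. It shows that the multiples of the functions $l\mapsto\min(k,l)$ on $\{1,\ldots,d\}$ have the stated price, which we call $\nu_0$, and that $\nu_0\le1+\frac14\log d$. Let $f_l$ be the vector with $l$ ones followed by zeros, and let $\|\cdot\|_{(k)}$ be the sum of the $k$ largest absolute coordinates. Since $\|f_l\|_{(k)}=\min(k,l)$, we get $\nu\ge\nu_0$.

Conversely, let $s_j$ be symmetric norms with sum $S$, and let $a_j$ maximize $s_j/S$. We may assume that $S(a_j)=1$ and that the coordinates of $a_j$ are nonnegative and non-increasing. Then $a_j=\sum_lz_{jl}f_l$ with $z_{jl}\ge0$, and $\|a_j\|_{(k)}=\sum_lz_{jl}\min(k,l)$. Lemma~\ref{lem:dual}, applied to the measures $(z_{jl})_l$, gives weights $y_j$ of sum $\nu_0$ such that $\bar a=\sum_jy_ja_j$ satisfies $\|\bar a\|_{(k)}\ge\|a_j\|_{(k)}$ for all $j$ and $k$. By the Ky Fan dominance theorem, these inequalities imply the same inequality for every symmetric norm \citep[Chapter~IV]{Bh97}. Hence $\sum_js_j(a_j)\le S(\bar a)\le\nu_0$.

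(d) The $p$th powers of the $d$ absolute coordinates give $\nu\ge d$. For the upper bound, let $s_j$ be members of the class with sum $S$. By homogeneity it suffices to show that $\sum_js_j(a_j)\le d$ for any points with $S(a_j)=1$. The theorem of \citet{KW60} provides a probability vector $y$ such that
\[
\langle u,a_j\rangle^2\le d\sum_ly_l\langle u,a_l\rangle^2\qquad\text{for all }u\in\R^d\text{ and all }j.
\]
Let $n(\cdot)$ be a seminorm and $\bar n=\max_jn(a_j)$. Choose $u$ with $|\langle u,\cdot\rangle|\le n(\cdot)$ and with equality at a maximizing $a_j$. If $\bar n>0$, then
\[
\bar n^2\le d\sum_ly_ln(a_l)^2\le d\,\bar n^{2-p}\sum_ly_ln(a_l)^p.
\]
Thus $s_j(a_j)\le d\sum_ly_ls_j(a_l)$, and summing over $j$ gives the bound $d$. The quadratic forms are a subclass for $p=2$ that contains the extremal family.

(e) Each such polynomial is a sum of two squares of polynomials that have degree at most $k$ and vanish at 0. It is therefore a nonnegative quadratic form in $(\mu,\ldots,\mu^k)$, and (d) gives $\nu\le k$. The polynomials $\mu^2\prod_{l\ne j}(\mu-l)^2$, where $j$ and $l$ range over $1,\ldots,k$, give equality. \qed

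\begin{remark}\label{rem:guess}
We can compare these prices with the cost of fixing one severity $s_0>0$ in advance and using its Glfdr ranking. Take the model of Remark~\ref{rem:label} with two points $a$ and $a'$, and choose their prior masses so that this ranking only just prefers the interval of $a'$. To match the oracle for $s$ at a small budget, the ranking needs a budget larger by a factor arbitrarily close to
\[
\frac{s(a)\,s_0(a')}{s(a')\,s_0(a)}.
\]
In class (a), choose $\|a\|>\|a'\|$ with $s_0(a)/s_0(a')$ close to one. In (b), try $x^p$ and $x^q$ at the two ends of the range. In (c), try $\ell_1$ and $\ell_\infty$ at $f_1$ and $f_d$. In (d), choose $s(a')=0<s(a)$. These choices give the lower bounds in Table~\ref{tab}, whatever $s_0$ is.
\end{remark}

\begin{table}[ht]
\centering\small
\begin{tabular}{lcc}
\toprule
Class & Price $\nu$ & Any fixed $s_0$, at least\\
\midrule
Monotone, $K=100$ & $4.65$ & $K=100$\\
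Linear to quadratic, $B=50$ & $1.98$ & $\sqrt B=7.07$\\
Symmetric norms, $d=50$ & $<1.98$ & $\sqrt d=7.07$\\
Quadratic forms, $d\ge2$ & $d$ & $\infty$\\
\bottomrule
\end{tabular}
\caption{Worst-case factor in the expected number of false discoveries needed to match every oracle in the class.}\label{tab}
\end{table}

Letting $K\to\infty$ in (a) shows that the class of all monotone severities has infinite price. A logarithmic factor suffices for it if we tolerate one more missed effect in expectation.

\begin{corollary}
For each loss, $\cP$, working model and $\alpha$ as in Theorem~\ref{thm:main}, there is a procedure $\delta^*$ of level $\alpha(1+1/m)\log(m+1)$ such that $B_s(\delta^*)\le B_s(\delta)+1$ for all $\delta\in\cD(\alpha)$ and all severities $0\le s\le1$ that are non-decreasing functions of $\|\mu\|$.
\end{corollary}

\noindent\textbf{Proof.} Let $s_0=I(\mu\ne0)$. The function $s_0+ms$ belongs to class (a) with $K=m+1$. Theorem~\ref{thm:main} gives $mY_s(\delta^*)\ge mY_s(\delta)-Y_{s_0}(\delta^*)$, and $Y_{s_0}(\delta^*)\le m$. \qed

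\section{Independent Tests}\label{sec:iid}

Now let the pairs $(\mu_i,X_i)$ be independent. Each $\mu_i$ is zero with probability $\pi_0$ and otherwise has law $H$, and $X_i\sim P_{\mu_i}$. Assume that $\nu<\infty$ and that every $s\in\cS$ is $H$-integrable. Write $E_H$ for expectation over one non-null pair. By a $p$-value we mean a function of $X_i$ and of independent auxiliary randomness, the same function for every $i$, with $P_0(p\le u)\le u$ for all $u$.

\begin{proposition}\label{prop:bh}
There is a $p$-value $p^*$, not depending on $\pi_0$, $m$ or $\alpha$, such that
\begin{equation}\label{eq:pstar}
E_H[s(\mu)I(p^*\le\nu u)]\ge E_H[s(\mu)I(p\le u)]
\end{equation}
for all $s\in\cS$, all $u\ge0$ and all $p$-values $p$. Suppose also that $\cS$ contains $I(\mu\ne0)$. Then the procedure of \citet{BH95} at level $\nu\alpha$ based on $p^*$ has $B_s$ no larger than the same procedure at level $\alpha$ based on any $p$, for all $s\in\cS$, $\pi_0$, $m$ and $\alpha$. Its FDR is at most $\nu\alpha$ for every fixed $\bmu$.
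\end{proposition}

\noindent\textbf{Proof.} Apply Theorem~\ref{thm:rank} with $m=1$ and $\pi_0=1/2$, and put $\tau=2\tau_1$. Then $P_0(\tau\le u)\le\nu u$, and the test $\{\tau\le u\}$ has at least the yield of every level $u$ test. Let $p^*$ be the randomized probability integral transform of $\tau$ under $P_0$. It is uniform under $P_0$ and satisfies $p^*\le\nu\tau$, which proves \eqref{eq:pstar}.

By \eqref{eq:pstar} for $s=I(\mu\neq0)$ and uniformity under the null, $p^*/\nu$ is stochastically no larger than $p$ in the mixture. The Benjamini--Hochberg procedure at level $\alpha$ rejects $H_1$ exactly when $p_1\le\alpha D/m$, where $D$ is the number of rejections when $p_1$ is replaced by 0. The variable $D$ is a non-increasing function of $p_2,\ldots,p_m$ and is independent of $(\mu_1,p_1)$. Replacing every $p_i$ by $p_i^*/\nu$ thus makes $D$ stochastically larger, and by \eqref{eq:pstar} it does not decrease the yield at any fixed threshold. This proves the comparison. The FDR bound is the theorem of \citet{BH95} for independent $p$-values. \qed

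\medskip
Adding the multiples of $I(\mu\ne0)$ to a class raises its price by at most one. For normal data and small levels, we next show that little is lost even without raising the level. For $E_Hs>0$, define the $s$-power of a test as $E_H[s(\mu)I(\text{reject})]/E_Hs$. Let $\beta_s(u)$ be the largest $s$-power among level $u$ tests.

\begin{theorem}\label{thm:gauss}
Let $P_\mu=N(\mu,I_d)$ and $0<u<1/2$.
\begin{enumerate}
\item[(i)] For every $s\in\cS$ with $E_Hs>0$, the level $u$ test $\{p^*\le u\}$ has $s$-power at least
\[
\beta_s(u)-\Big\{2\Phi\Big(\frac{\log\nu}{2z_u}\Big)-1\Big\}.
\]
\item[(ii)] Let $\cS$ be one of the classes in Theorem~\ref{thm:values}(d). Let $u\to0$ with $(\log d)/z_u\to\Delta\in(0,\infty)$. There are priors $H$ under which every level $u$ test falls short of $\beta_s(u)$ by at least $2\Phi(\Delta/2)-1-o(1)$ for some $s\in\cS$.
\end{enumerate}
\end{theorem}

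\noindent\textbf{Proof.} (i) By \eqref{eq:pstar}, the $s$-power is at least $\beta_s(u/\nu)$. Let
\[
L(x)=\frac{1}{E_Hs}\int s(\mu)\exp\{\langle\mu,x\rangle-\|\mu\|^2/2\}\,H(d\mu).
\]
The function $\log L$ is finite and convex, and $E_0L=1$. By the inequality of \citet{Eh83}, a convex function of a standard normal vector has the law of $\chi(Z)$, where $Z\sim N(0,1)$ and $\chi$ is convex and non-decreasing; see \citet[Section~4]{GMRS17}. Apply this to $\log L$. Then $f=e^\chi\varphi$ is a density. With $F$ its distribution function, the Neyman--Pearson lemma gives $\beta_s(u)=1-F(z_u)$.

Fix $z$, let $a$ be a subgradient of $\chi$ at $z$, and put $b=z-a$. Convexity gives $f(t)\ge f(z)\varphi(t-a)/\varphi(b)$ for all $t$. Hence
\[
F(z)\ge f(z)\frac{\Phi(b)}{\varphi(b)},\qquad 1-F(z)\ge f(z)\frac{\bar\Phi(b)}{\varphi(b)}.
\]
Let $y=\Phi^{-1}(F(z))$. The ratio $\Phi/\varphi$ is increasing and $\bar\Phi/\varphi$ is decreasing. So the first inequality, if $b\ge y$, or the second, if $b\le y$, gives $f(z)\le\varphi(y)$. This says that $\Phi^{-1}\circ F$ has derivative at most one.

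Since $\bar\Phi(z+h)\le e^{-zh}\bar\Phi(z)$ for $z,h\ge0$, we have $z_{u/\nu}-z_u\le(\log\nu)/z_u$. The claim follows from $\Phi(y+h)-\Phi(y)\le2\Phi(h/2)-1$.

(ii) Put $z=z_u$ and $\rho=z+\Delta/2$. Let $H$ be uniform on $\rho e_1,\ldots,\rho e_d$, where the $e_j$ are the coordinate vectors. Let $s_j\in\cS$ be the appropriate power of the $j$th absolute coordinate. The $s_j$-power of a test is its power at $\rho e_j$, so $\beta_{s_j}(u)=\Phi(\Delta/2)$.

Fix $0<\Delta'<\Delta$ and let $t=z+\Delta'$. The sets $C_j=\{x:\max_{l\ne j}x_l<x_j\le t\}$ are disjoint. On $C_j$ the likelihood ratio of $\rho e_j$ is at most $e^{t^2/2}$. Also, $P_{\rho e_j}(C_j^c)\le\bar\Phi(t-\rho)+d\,\bar\Phi(\rho/\sqrt2)$. The average over $j$ of the powers of a level $u$ test is therefore at most
\[
\bar\Phi(\Delta'-\Delta/2)+d\,\bar\Phi(\rho/\sqrt2)+e^{t^2/2}u/d.
\]
The last two terms tend to zero, because $u\le e^{-z^2/2}$ and $\log d=(\Delta+o(1))z$. Letting $\Delta'\uparrow\Delta$ proves the claim. \qed

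\medskip
In particular, as $u\to0$, the worst-case loss of power from not knowing the seminorm vanishes if and only if $\log d=o(\sqrt{\log(1/u)})$.

\section{Concluding Remarks}\label{sec:concluding}

The optimality results of \citet{SC07,SC09}, \citet{HSZ15}, \citet{BCDS18} and \citet{HR21} each concern one prescribed measure of power. Uncertainty about the alternative has been handled by maximin and minimax regret criteria \citep{RHPA22,LD26}. \citet{BB26} obtain optimality for several objectives within a restricted class of e-value procedures. Theorem~\ref{thm:main} compares with all valid procedures and all severities in a class, and Theorem~\ref{thm:lower} shows that its constant is the best possible. We know of no earlier result of this kind in multiple testing.

Several ingredients have precedents elsewhere. The sum in \eqref{eq:price} is the exponential of the maximal leakage of the channel $\mu\mapsto(s_j(\mu)/S(\mu))_j$ \citep{IWK20}. Lemma~\ref{lem:dual} is a form of the duality between storable information and asymmetry in \citet{MK18}, and for quadratic forms it is essentially the theorem of \citet{KW60}. By itself it secures only the fraction $1/\nu$ of each optimal yield. Logarithmic factors for simultaneous optimization through majorization appear in \citet{GM06}, and the weights in Lemma~\ref{lem:chain} are those that compute the magnitude of a subset of the line \citep{LW13}. Repeatedly removing a representative subset, as in Theorem~\ref{thm:rank}, is a known device for coresets \citep{AHY08,MV22}. Lemma~\ref{lem:merge} is related to the averaging and randomized rounding of e-values \citep{RB24,XR23}. The use of Fatou's lemma to avoid a dominating measure follows \citet{LRR25}.

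The results have three limitations. First, power is averaged over a given prior, as it is for the Glfdr oracle, and we have not studied estimation of that prior. Second, the procedures are randomized, and outside the finite case they are obtained by compactness. Third, $\nu$ is a worst case over models and levels, approached in Theorem~\ref{thm:lower} as $\alpha\to0$. For a particular model and level a smaller factor may suffice, and the exact worst case for the FDR at a fixed $\alpha$ remains open.

\end{document}
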